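\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Short proofs for noisy classification with boundary assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimax lower bound of Loustau and Marteau for classification from two samples with measurement errors, under a margin assumption and a H\"older condition on the boundary of the Bayes set. The proof applies a high-pass filter to piecewise constant perturbations. It covers all dimensions, both losses and all margin parameters at once. Tilting the construction improves the bound and yields the minimax rate under the strong margin assumption. We also give a short proof of the upper bound for the deconvolution classifier, without its residual term.
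\end{abstract}

\section{Introduction}

Let $f$ and $g$ be two unknown densities on $\R^d$, $d\geq 2$, observed through the noisy samples
\begin{equation}\label{eq:obs}
Z_i^{(1)}=X_i^{(1)}+U_i^{(1)},\quad 1\leq i\leq n,\qquad Z_j^{(2)}=X_j^{(2)}+U_j^{(2)},\quad 1\leq j\leq m.
\end{equation}
The variables on the right-hand sides are independent. The $X_i^{(1)}$ have density $f$, the $X_j^{(2)}$ have density $g$, and the errors have a known density $\eta$. To attribute a new, uncorrupted point of $K=[0,1]^d$ to one of the two populations, one has to estimate the Bayes set
$$G_K^\star=\{x\in K: f(x)\geq g(x)\}.$$

Without measurement errors, Mammen and Tsybakov \cite{MT} found the minimax rates in terms of a margin parameter and the smoothness of the boundary of $G_K^\star$. Audibert and Tsybakov \cite{AT} placed the smoothness assumption on the regression function instead.

For the model \eqref{eq:obs}, Loustau and Marteau treated smooth $f-g$ in \cite{LMplug} and smooth boundaries in \cite{LM}. See also \cite{KM} for empirical risk minimization in inverse problems. The main theorem of \cite{LM}, its Theorem~1, is a minimax lower bound. Its Theorem~2 and Corollary~1 bound the risk of a deconvolution classifier from above. We know of no other proofs of these results.

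Our first aim is a simpler proof of the lower bound. One needs perturbations that draw a prescribed boundary exactly, and yet live at high frequencies, where the noise hides them. The proof in \cite{LM}, written for $d=2$ and the symmetric difference loss, starts from the second requirement. It adds modulated Fej\'er kernels to a power-law profile, and must then determine the sign and the small values of the resulting sum.

We start from the first requirement. We take signed indicators of small bumps and delete their low frequencies. \emph{If the bumps are sparse in each coordinate direction, this changes the function by a small fraction of its height, uniformly.} The jumps survive, so the Bayes set and the margin can be read from a piecewise constant function. No profile or explicit oscillating function is needed, and the shape of the bumps plays no part in the Fourier estimate. The remaining ingredients are classical and are shared with \cite{LM}: a hypercube of boundary bumps \cite{KT,MT}, Assouad's argument \cite{As}, and a heavy-tailed base density combined with Plancherel's identity \cite{Fan,Bu}.

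For the upper bound, we replace the bracketing and Bernstein-type chaining of \cite{LM} by a bound on the norm of one random operator.

Section~\ref{s:model} fixes the setting. The results are stated in Sections~\ref{s:lower} and~\ref{s:upper} and discussed in Section~\ref{s:conc}. Section~\ref{s:prelim} presents the filter, Section~\ref{s:proofs} contains the proofs, and Section~\ref{s:app} proves the operator bound. The whole proof of the main theorem consists of Sections~\ref{s:prelim} and~\ref{s:proof1}.

\section{A deconvolution classifier}\label{s:model}

\subsection{Model}

The setting is that of \cite{LM}. Let $Q$ be the Lebesgue measure. A classifier is a set $\hat G\subset K$ whose indicator is jointly measurable in the data and the point. The risk of a set $G$ is $R_K(G)=\frac12(\int_{K\setminus G}f+\int_Gg)$. The two losses are
$$d_\Delta(G,G')=Q(G\Delta G'),\qquad d_{f,g}(G,G')=\int_{G\Delta G'}|f-g|,$$
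and $d_\square$ stands for either of them. We have $R_K(G)-R_K(G_K^\star)=\frac12d_{f,g}(G,G_K^\star)$.

\subsection{Assumptions}

Fix positive constants $\gamma,L,c_1,c_2,t_0$ and $\alpha\in(0,\infty]$. Exponents at $\alpha=\infty$ are understood as limits.

\medskip\noindent\textbf{Margin Assumption.} For $0<t<t_0$, the set $\{x\in K:|f(x)-g(x)|\leq t\}$ has measure at most $c_2t^\alpha$ if $\alpha<\infty$, and measure zero if $\alpha=\infty$.

\medskip\noindent\textbf{Regularity Assumption.} Write $x=(x',x_d)$. The set $G_K^\star$ belongs to the class $\GG(\gamma,L)$ of boundary fragments $\{x\in K:x_d\leq b(x')\}$, where $b:[0,1]^{d-1}\to[0,1]$ is of class $C^{\lfloor\gamma\rfloor}$ and
$$|b(y')-p_{b,x'}(y')|\leq L|x'-y'|^\gamma\quad\text{for all }x',y'.$$
Here $\lfloor\gamma\rfloor$ is the largest integer strictly below $\gamma$, and $p_{b,x'}$ is the Taylor polynomial of that order at $x'$.

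\medskip
Let $\FF(\alpha,\gamma)$ be the class of pairs of densities on $\R^d$, bounded by $c_1$, that satisfy both assumptions. This class is empty for some values of the constants, so a lower bound needs a compatibility condition. We use
\begin{equation}\label{eq:compat}
t_0<\min(2,c_1/2).
\end{equation}
A stronger condition is implicit in \cite{LM}; see Remark~\ref{r:const}.

\medskip\noindent\textbf{Noise Assumption.} Write $\FF[u](t)=\int e^{\mathrm{i}t\cdot x}u(x)\,dx$. We have $\eta(x)=\prod_i\eta_i(x_i)$, no $\FF[\eta_i]$ vanishes, and there are $\beta_i>1/2$ and $t_1,c,C>0$ such that
$$c|t|^{-\beta_i}\leq|\FF[\eta_i](t)|\leq C|t|^{-\beta_i},\qquad|\FF[\eta_i]'(t)|\leq C|t|^{-\beta_i}\qquad\text{for }|t|\geq t_1.$$

\subsection{The classifier}

Let $\KK\in L^1\cap L^2$ be a product kernel with integral one. For bandwidths $\lambda\in(0,1]^d$, with divisions taken coordinatewise, define
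$$\FF[\KK_\eta](t)=\frac{\FF[\KK](t)}{\FF[\eta](t/\lambda)},\qquad k_\lambda(x)=\frac{\KK_\eta(x/\lambda)}{\lambda_1\cdots\lambda_d},\qquad c(\lambda)=\prod_{i=1}^d\lambda_i^{-\beta_i}.$$
As in \cite{LM}, the upper bounds concern $n=m$. The classifier $\hat G_n^\lambda$ is a measurable minimizer over $\GG(\gamma,L)$ of
$$R_n^\lambda(G)=\frac1{2n}\sum_{i=1}^n\left[\int_{K\setminus G}k_\lambda(x-Z_i^{(1)})\,dx+\int_Gk_\lambda(x-Z_i^{(2)})\,dx\right].$$
We put $R_K^\lambda=\E R_n^\lambda$. In \cite{LM} the kernel is evaluated at $Z-x$. We use $x-Z$, which also deconvolves asymmetric errors; Theorem~\ref{t:upper} and its proof hold for either convention.

\section{Lower bound}\label{s:lower}

The following is Theorem~1 of \cite{LM}, in non-asymptotic form.

\begin{thm}\label{t:lower}
Suppose that the noise assumption and \eqref{eq:compat} hold. There is $c>0$ such that, for all $n,m\geq1$,
$$\inf_{\hat G}\sup_{(f,g)\in\FF(\alpha,\gamma)}\E\,d_\square(\hat G,G_K^\star)\geq c\,(n\wedge m)^{-\tau_d(\alpha,\beta,\gamma)},$$
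where
$$\tau_d(\alpha,\beta,\gamma)=\begin{cases}
\dfrac{\gamma\alpha}{\gamma(2+\alpha)+(d-1)\alpha+2\alpha\sum_{i<d}\beta_i+2\alpha\gamma\beta_d}&\text{for }d_\square=d_\Delta,\\[3ex]
\dfrac{\gamma(\alpha+1)}{\gamma(2+\alpha)+(d-1)\alpha+2\alpha\sum_{i<d}\beta_i+2\alpha\gamma\beta_d}&\text{for }d_\square=d_{f,g}.
\end{cases}$$
\end{thm}

\begin{rem}\label{r:const}
The densities built in \cite{LM} require $t_0<1$ and $c_1\geq1+2t_0$ (there $t_0$ is called $\eta_0$), which implies \eqref{eq:compat}. For $\alpha<\infty$ we can weaken \eqref{eq:compat} further. It is enough that the class contain one pair with
\begin{equation}\label{eq:nondeg}
\sup_K|f-g|<c_1,\qquad\int_K|f-g|<2;
\end{equation}
see Section~\ref{s:variants}. Every pair satisfies the non-strict inequalities, so this excludes only empty or extremal classes. For $\alpha=\infty$, the class is empty if $t_0>2$. If $\alpha=\infty$ and $t_0>c_1/2$, then $G_K^\star=\{x\in K:g(x)<c_1/2\}$ up to a null set, and the problem reduces to a one-sample problem.
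\end{rem}

The bumps may also stand on an oblique hyperplane. This gives a larger bound.

\begin{prop}\label{p:tilt}
If $\gamma>1$, Theorem~\ref{t:lower} remains true with the denominator of $\tau_d$ replaced by
$$\gamma(2+\alpha)+(d-1)\alpha+2\alpha\gamma\sum_{i=1}^d\beta_i.$$
\end{prop}

\section{Upper bounds}\label{s:upper}

\subsection{A bias--variance bound}

\noindent\textbf{Kernel Assumption (K1).} $\|\FF[\KK_\eta]\|_\infty\leq Cc(\lambda)$ and $\|\KK_\eta\|_2\leq Cc(\lambda)$.

\medskip
Under the noise assumption, this holds whenever $\FF[\KK]$ has compact support.

\begin{thm}\label{t:upper}
Let $\gamma>d-1$ and $n=m$. Under the noise assumption and \textup{(K1)}, there is $C>0$ such that, for all $n$, $\lambda$ and $(f,g)\in\FF(\alpha,\gamma)$,
$$\E\,d_{f,g}(\hat G_n^\lambda,G_K^\star)\leq C\left(\frac{c(\lambda)}{\sqrt n}\right)^{\frac{2\gamma(\alpha+1)}{\gamma(\alpha+2)+(d-1)\alpha}}+8\sup_{G\in\GG(\gamma,L)}|R_K-R_K^\lambda|(G).$$
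\end{thm}

\begin{rem}
Optimizing over $\lambda$ gives Theorem~2 of \cite{LM} without its third term $\sum_i(n\lambda_i)^{-\gamma/(\gamma+d-1)}$. The bias is taken in absolute value, as it is at the end of the proof given there.
\end{rem}

\subsection{Control of the bias and rates of convergence}

The next statement contains Corollary~1 of \cite{LM}.

\begin{cor}\label{c:rate}
Suppose in addition that $\int|z||\KK(z)|\,dz<\infty$. Let
$$\kappa=\frac{\gamma(\alpha+1)}{\gamma(\alpha+2)+(d-1)\alpha+2\gamma(\alpha+1)\sum_{i=1}^d\beta_i},\qquad\lambda_1=\dots=\lambda_d=n^{-\kappa}.$$
Then, uniformly over $\FF(\alpha,\gamma)$,
$$\E\,d_{f,g}(\hat G_n^\lambda,G_K^\star)\leq Cn^{-\kappa},\qquad\E\,d_\Delta(\hat G_n^\lambda,G_K^\star)\leq Cn^{-\kappa\alpha/(\alpha+1)}.$$
\end{cor}

\section{Conclusion}\label{s:conc}

\begin{description}
\item[Comparison with \cite{LM}] Loustau and Marteau suggested that the gap between their bounds comes from the classifier. Proposition~\ref{p:tilt} shows that, for $\gamma>1$, at least part of it comes from the lower bound. A thin oblique layer is thin in every coordinate direction, so each coordinate of the noise costs as much as the last one.

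\item[The strong margin case] For $\alpha=\infty$, the exponents of Proposition~\ref{p:tilt} and Corollary~\ref{c:rate} coincide. Hence, for $\gamma>d-1$, $n=m$ and under \eqref{eq:compat}, the minimax rate for both losses is
$$n^{-\gamma/(\gamma+d-1+2\gamma\sum_{i=1}^d\beta_i)},$$
and the classifier of \cite{LM} attains it.

\item[Finite margin parameters] For $\alpha<\infty$, the bounds above still differ. We do not determine the minimax rate in this case.
\end{description}

\section{Preliminaries to the proofs}\label{s:prelim}

Fix a real Schwartz function $\psi$ on $\R$ with $\FF[\psi]=1$ on $[-2t_1,2t_1]$. Let $e_1,\dots,e_d$ be the standard basis. For scales $s\in(0,1]^d$, define
$$A_iu(x)=\int_\R\psi(y)\,u(x-s_iye_i)\,dy,\qquad T=(I-A_1)\cdots(I-A_d).$$
The high-pass filter $T$ multiplies $\FF[u](t)$ by $\prod_i(1-\FF[\psi](s_it_i))$. In particular, $\int Tu=0$ for every integrable $u$.

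Let $w(x)=\prod_i(1+x_i^2)^{-1}$. The inequality $1+(p+q)^2\leq2(1+p^2)(1+q^2)$ gives
\begin{equation}\label{eq:peetre}
w(x-s_iye_i)\leq2(1+y^2)\,w(x),\qquad w*\eta\geq\Big(2^{-d}\int w\eta\Big)\,w.
\end{equation}
Call a Borel set $B\subset K$ \emph{$(s,\eps)$-sparse} if, for each $i$, every segment of length $s_i$ parallel to $e_i$ meets $B$ in a set of length at most $\eps s_i$.

\begin{lemma}\label{l:filter}
Let $u$ be a bounded Borel function that vanishes outside an $(s,\eps)$-sparse set. Then
$$\textup{(i)}\quad|Tu-u|\leq C\eps\|u\|_\infty\,w,\qquad\qquad\textup{(ii)}\quad\int\frac{(Tu*\eta)^2}{w}\leq C\|u\|_2^2\prod_{i=1}^ds_i^{2\beta_i},$$
where $C$ depends only on $d$, $\psi$ and $\eta$.
\end{lemma}

\begin{proof}
(i) Put $\Psi(y)=2(1+y^2)|\psi(y)|$. By \eqref{eq:peetre}, for any function $v$,
$$\frac{|A_iv|}{w}(x)\leq\int_\R\Psi(y)\,\frac{|v|}{w}(x-s_iye_i)\,dy.$$
Hence $A_i$ has norm at most $\int\Psi$ for the norm $\sup|v|/w$. For $v=u$, the second factor of the integrand is at most $2^d\|u\|_\infty$. On each unit interval of $y$, it vanishes outside a set of length at most $\eps$. Therefore
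$$\sup\frac{|A_iu|}{w}\leq2^d\eps\|u\|_\infty\sum_{l\in\mathbb Z}\sup_{[l,l+1]}\Psi\leq C\eps\|u\|_\infty.$$
This proves (i), since $T-I$ is a signed sum of $2^d-1$ nonempty products of the $A_i$.

(ii) We have $\FF[Tu*\eta](t)=\FF[u](t)\prod_iH_i(t_i)$, where $H_i(y)=(1-\FF[\psi](s_iy))\FF[\eta_i](y)$. Since $H_i$ vanishes for $|y|\leq2t_1/s_i$, the noise assumption gives $|H_i|+|H_i'|\leq Cs_i^{\beta_i}$ on $\R$. For $J\subset\{1,\dots,d\}$, write $x_J=\prod_{i\in J}x_i$ and $\partial_J=\prod_{i\in J}\partial_i$. As $1/w=\sum_Jx_J^2$, Plancherel's identity and Leibniz's rule give
$$\int\frac{(Tu*\eta)^2}{w}=(2\pi)^{-d}\sum_J\Big\|\partial_J\Big(\FF[u]\prod_iH_i\Big)\Big\|_2^2\leq C\prod_is_i^{2\beta_i}\sum_J\|x_Ju\|_2^2.$$
Finally, $|x_J|\leq1$ on $K$.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:lower}}\label{s:proof1}

Put $N=n\wedge m$ and $D=\gamma(1+2/\alpha)+d-1+2\sum_{i<d}\beta_i+2\gamma\beta_d$. Set
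$$M=\lceil N^{1/D}\rceil,\qquad\delta=M^{-\gamma},\qquad a=\delta^{1/\alpha}\leq1,\qquad s=(M^{-1},\dots,M^{-1},\delta).$$
The two rates to be proved are of order $\delta$ and $a\delta$, and
\begin{equation}\label{eq:balance}
a^2\,\delta M^{1-d}\prod_is_i^{2\beta_i}=M^{-D}\leq1/N.
\end{equation}
By \eqref{eq:compat}, we can fix $\mu\in(0,1/4)$ so small that $\theta=t_0+\mu$ satisfies
\begin{equation}\label{eq:mu}
2\theta+3\mu\leq c_1,\qquad\theta\left(\tfrac12+\mu\right)+2\mu\int w<1.
\end{equation}
Below, $\eps\in(0,\mu]$ is a sufficiently small constant, independent of $N$. The constants $C$ depend on neither $\eps$ nor $N$.

\subsubsection{Construction of the family}

Take a nonzero smooth function $\varphi$ with $0\leq\varphi\leq\eps$ and compact support in $(0,\eps)^{d-1}$. For $j\in\{0,\dots,M-1\}^{d-1}$, let
$$G_0=\{x\in K:x_d\leq\tfrac12\},\qquad B_j=\{x\in K:0<x_d-\tfrac12\leq\delta\varphi(Mx'-j)\}.$$
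The bumps $B_j$ are disjoint, and each has measure $\delta M^{1-d}\int\varphi$. They have height at most $\eps\delta$ and width at most $\eps/M$, and they stand on a grid of mesh $1/M$. Their union $B$ is therefore $(s,\eps)$-sparse, and $Q(B)=\delta\int\varphi\leq\eps\delta$.

Define
$$f_0=\theta\one_{G_0\cup B}+2\mu w+\mu\one_E,\qquad g_0=\theta\one_{K\setminus G_0}+2\mu w+\mu\one_{E'},$$
where $E,E'\subset\R^d\setminus K$ are chosen so that both integrals equal one. This is possible by \eqref{eq:mu}. For signs $\omega_j\in\{-1,1\}$, let $u_\omega=\theta a\sum_j\omega_j\one_{B_j}$. We perturb the density of the smaller sample:
$$(f_\omega,g_\omega)=\begin{cases}(f_0+Tu_\omega,\ g_0)&\text{if }n\leq m,\\(f_0,\ g_0-Tu_\omega)&\text{if }n>m.\end{cases}$$
For small $\eps$, Lemma~\ref{l:filter}(i) gives
\begin{equation}\label{eq:error}
|Tu_\omega-u_\omega|\leq\mu a\,w\leq\mu a.
\end{equation}

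\subsubsection{Checking the assumptions}

\emph{Densities.} Both $f_\omega$ and $g_\omega$ have integral one, because $\int Tu_\omega=0$. Since $|u_\omega|\leq\theta\one_B$, \eqref{eq:error} shows that both lie between $\mu w$ and $2\theta+3\mu\leq c_1$.

\emph{Bayes set.} On $K$, the difference $f_\omega-g_\omega$ is within $\mu a$ of the function equal to
$$\theta\ \text{ on }G_0,\qquad\omega_j\theta a\ \text{ on }B_j,\qquad-\theta\ \text{ elsewhere}.$$
As $\theta-\mu=t_0$, the Bayes set is exactly $G_\omega=G_0\cup\bigcup_{\omega_j=1}B_j$, and
\begin{equation}\label{eq:gap}
|f_\omega-g_\omega|\geq t_0a\ \text{ on }B,\qquad|f_\omega-g_\omega|\geq t_0\ \text{ on }K\setminus B.
\end{equation}

\emph{Margin.} Let $t<t_0$. By \eqref{eq:gap}, the set $\{x\in K:|f_\omega-g_\omega|\leq t\}$ is empty if $t<t_0a$, which is always so when $\alpha=\infty$. Otherwise it lies in $B$, and its measure is at most $\eps a^\alpha\leq\eps(t/t_0)^\alpha\leq c_2t^\alpha$ for small $\eps$.

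\emph{Regularity.} The boundary function of $G_\omega$ is $\frac12+M^{-\gamma}\Phi(M\,\cdot)$, where $\Phi=\sum_{\omega_j=1}\varphi(\cdot-j)$. The summands have disjoint supports. So the Taylor remainder of $\Phi$ of order $k=\lfloor\gamma\rfloor$, at distance $r$, is at most $C_\varphi\min(r^k,r^{k+1})\leq C_\varphi r^\gamma$, where $C_\varphi$ does not depend on $M$ or $\omega$. The rescaling preserves the bound $C_\varphi r^\gamma$. Multiplying $\varphi$ by a small constant at the outset, we may assume $C_\varphi\leq L$.

Thus $(f_\omega,g_\omega)\in\FF(\alpha,\gamma)$ for every $\omega$.

\subsubsection{Final bound}

Let $\PP_\omega$ be the law of the data, and let $\omega'$ differ from $\omega$ only at $j$. Then $u_\omega-u_{\omega'}=\pm2\theta a\one_{B_j}$. Only $N$ observations change law, and their densities are at least $\mu w*\eta\geq w/C$ by \eqref{eq:peetre}. By Lemma~\ref{l:filter}(ii) and \eqref{eq:balance}, the $\chi^2$ divergence for one such observation is at most
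$$Ca^2Q(B_j)\prod_is_i^{2\beta_i}\leq\frac{C\eps}{N}\leq\frac1{2N}$$
for small $\eps$. Hence $\chi^2(\PP_{\omega'},\PP_\omega)\leq(1+\frac1{2N})^N-1\leq1$. The total variation distance, being at most $\frac12\sqrt{\chi^2}$, is at most $\frac12$.

A point $x\in B_j$ belongs to exactly one of $G_\omega$ and $G_{\omega'}$. So every classifier satisfies
$$\PP_\omega(x\in\hat G\Delta G_\omega)+\PP_{\omega'}(x\in\hat G\Delta G_{\omega'})\geq\tfrac12.$$
Average over $\omega$, integrate over $x\in B_j$ and sum over $j$. This gives
$$\max_\omega\E_\omega\,Q\big(B\cap(\hat G\Delta G_\omega)\big)\geq\tfrac14Q(B)=\tfrac14\delta\int\varphi.$$
The maximal risk is therefore at least $c\delta$ for $d_\Delta$ and, by \eqref{eq:gap}, at least $ct_0a\delta$ for $d_{f,g}$. Since $M\leq2N^{1/D}$, we obtain the exponents $\gamma/D$ and $\gamma(1+1/\alpha)/D$. These are the two values of $\tau_d$. \qed

\subsection{Proofs of Proposition \ref{p:tilt} and Remark \ref{r:const}}\label{s:variants}

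\emph{Proposition~\ref{p:tilt}.} In the definitions of $G_0$ and $B_j$, replace $\frac12$ by
$$\ell(x')=\frac12+\frac1{2d}\sum_{i<d}\Big(x_i-\frac12\Big)\in\Big[\frac14,\frac34\Big].$$
We still have $Q(G_0)=\frac12$. Since $\gamma>1$, adding an affine function does not change the Taylor remainders. Now $B$ lies in the slab $\{0<x_d-\ell(x')\leq\eps\delta\}$, which meets each line parallel to an axis in length at most $2d\eps\delta$. So $B$ is $(s,2d\eps)$-sparse for $s=(\delta,\dots,\delta)$. With these scales, \eqref{eq:balance} holds for $D=\gamma(1+2/\alpha)+d-1+2\gamma\sum_{i=1}^d\beta_i$. The rest of the proof is unchanged. \qed

\medskip\noindent
\emph{Remark~\ref{r:const}.} Let $\alpha<\infty$, and let $(f,g)\in\FF(\alpha,\gamma)$ satisfy \eqref{eq:nondeg}. The function $q(x)=|f-g|(x',|2x_d-1|)$ has the same distribution on $K$ as $|f-g|$. Its integrals over $G_0$ and $K\setminus G_0$ are equal, hence less than one. In Section~\ref{s:proof1}, take $\theta=2\mu$, add $q\one_{G_0}$ to $f_0$ and $q\one_{K\setminus(G_0\cup B)}$ to $g_0$, and adjust $E$ and $E'$. For small $\mu<t_0$, we obtain densities between $\mu w$ and $c_1$, with the same Bayes sets. The lower bounds in \eqref{eq:gap} become $\mu a$ and $q+\mu$. For $t<t_0$ and small $\eps$, it follows that
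$$Q\{x\in K:|f_\omega-g_\omega|\leq t\}\leq c_2(t-\mu)_+^\alpha+\eps(t/\mu)^\alpha\leq c_2t^\alpha,$$
because $(t-\mu)_+\leq(1-\mu/t_0)t$. The final bound follows as before. \qed

\subsection{Proof of Theorem \ref{t:upper}}

Write $\GG=\GG(\gamma,L)$, $\rho=(d-1)/\gamma<1$ and $e(G)=d_{f,g}(G,G_K^\star)\leq2$. We may assume that $\sigma=c(\lambda)/\sqrt n$ is at most one, since otherwise the claim is trivial. We use three textbook facts, in which $\mathcal N$ denotes a covering number and the $\zeta_i$ are independent uniform signs.

\begin{itemize}
\item[(a)] \emph{Entropy} \cite[Theorem 2.7.1]{VW}. A bounded set of $\gamma$-H\"older functions on $[0,1]^{d-1}$ has $\log\mathcal N(v)\leq Cv^{-\rho}$ in the uniform norm.
\item[(b)] \emph{Symmetrization} \cite[Lemma 2.3.1]{VW}. For i.i.d.\ processes $Y_i$ independent of the signs,
$$\E\sup_u\Big|\sum_i(Y_i(u)-\E Y_i(u))\Big|^2\leq4\,\E\sup_u\Big|\sum_i\zeta_iY_i(u)\Big|^2.$$
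\item[(c)] \emph{Dudley's bound} \cite[Section 2.2]{VW}. For a bounded subset $A$ of Euclidean $\R^n$ containing $0$,
$$\E\sup_{y\in A}\Big|\sum_i\zeta_iy_i\Big|^2\leq C\Big(\int_0^\infty\sqrt{\log\mathcal N(A,v)}\,dv\Big)^2.$$
\end{itemize}

\emph{The index set.} The polynomials $p_{b,x'}$ are bounded by $1+Ld^{\gamma/2}$ on the unit cube, so their coefficients are uniformly bounded. Thus (a) applies to the boundary functions. Consequently
$$\mathcal U_r=\{\one_G-\one_{G_K^\star}:G\in\GG,\ e(G)\leq r\}$$
satisfies $\log\mathcal N(\mathcal U_r,v)\leq Cv^{-2\rho}$ in $L^2(\R^d)$. Moreover, as in \cite[Lemma 2]{MT},
\begin{equation}\label{eq:margin}
d_\Delta(G,G_K^\star)\leq C\,e(G)^{\alpha/(\alpha+1)}.
\end{equation}
Indeed, for $\alpha=\infty$ the left side is at most $e(G)/t_0$. For $\alpha<\infty$ it is at most $c_2t^\alpha+e(G)/t$ for all $t\in(0,t_0)$, and we let $t$ tend to $\frac13t_0e(G)^{1/(\alpha+1)}$. So $\mathcal U_r$ has radius at most $Cr^{\alpha/(2\alpha+2)}$, and its squared entropy integral is at most $Cr^\vartheta$, where $\vartheta=(1-\rho)\alpha/(\alpha+1)<1$.

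\emph{The empirical process.} For either sample, put $\xi_i=k_\lambda(\cdot-Z_i)/(C_0c(\lambda))\in L^2(\R^d)$. The density of $Z_i$ is at most $c_1$. For a large constant $C_0$, (K1) and Plancherel's identity therefore give
$$\E\langle\xi_i,u\rangle^2\leq\|u\|_2^2,\qquad\|\xi_i\|_2^2\leq\Lambda:=(\lambda_1\cdots\lambda_d)^{-1}.$$
Since $\sigma\leq1$, we have $\Lambda\leq n^{1/(2\min_i\beta_i)}$, and this exponent is less than one. Let $S=\sum_i\langle\xi_i,\cdot\rangle\xi_i$. Lemma~\ref{l:trace} below, with $p=\lceil\log2n\rceil$, yields
$$\E\|S\|\leq(\E\tr S^p)^{1/p}\leq\Lambda^{1/p}(n+p\Lambda)\leq Cn.$$
The linear map $u\mapsto(\langle\xi_i,u\rangle)_{i\leq n}$ has norm $\|S\|^{1/2}$. Apply (b), and then (c) conditionally on the data, to get
$$\E\sup_{u\in\mathcal U_r}\Big|\sum_i\big(\langle\xi_i,u\rangle-\E\langle\xi_i,u\rangle\big)\Big|^2\leq Cr^\vartheta\,\E\|S\|\leq Cnr^\vartheta.$$
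Let $\nu(G)=(R_n^\lambda-R_K^\lambda)(G_K^\star)-(R_n^\lambda-R_K^\lambda)(G)$. This is $C_0c(\lambda)/(2n)$ times the difference of two such sums, one for each sample. Hence
\begin{equation}\label{eq:modulus}
\E\sup_{e(G)\leq r}\nu(G)^2\leq C\sigma^2r^\vartheta\qquad(r>0).
\end{equation}

\emph{Peeling} (cf.\ \cite{vdG}). Let $r_0=\sigma^{2/(2-\vartheta)}$, which is the power of $\sigma$ in the statement, and let $V=\sup_{G\in\GG}\nu(G)^2/(e(G)+r_0)$. Splitting $\GG$ at the levels $e(G)=2^jr_0$ and using \eqref{eq:modulus}, we obtain
$$\E V\leq C\sigma^2\sum_{j\geq0}(2^jr_0)^{\vartheta-1}\leq Cr_0.$$
Put $\hat e=e(\hat G_n^\lambda)$ and $b_\lambda=\sup_\GG|R_K-R_K^\lambda|$. Since $R_n^\lambda(\hat G_n^\lambda)\leq R_n^\lambda(G_K^\star)$,
$$\hat e\leq4b_\lambda+2\nu(\hat G_n^\lambda)\leq4b_\lambda+2\sqrt{V(\hat e+r_0)}\leq4b_\lambda+2V+\tfrac12(\hat e+r_0).$$
Thus $\hat e\leq8b_\lambda+4V+r_0$, and taking expectations ends the proof. \qed

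\subsection{Proof of Corollary \ref{c:rate}}

As $\gamma>1$, the bound on the Taylor coefficients shows that the boundary functions are uniformly Lipschitz. Hence $Q(A\Delta(A-v))\leq C|v|$ for all $v\in\R^d$, when $A$ is $G$ or $K\setminus G$ with $G\in\GG$. By definition, $k_\lambda*\eta=\KK(\cdot/\lambda)/(\lambda_1\cdots\lambda_d)$. Therefore
$$\Big|\E\int_Ak_\lambda(x-Z_1^{(1)})\,dx-\int_Af\Big|\leq c_1\int|\KK(z)|\,Q\big(A\Delta(A-\lambda z)\big)\,dz\leq C\sum_i\lambda_i,$$
and likewise for $g$. For $\lambda_i=n^{-\kappa}$, both terms in Theorem~\ref{t:upper} are then at most $Cn^{-\kappa}$. The bound for $d_\Delta$ follows from \eqref{eq:margin} and Jensen's inequality. \qed

\section{Appendix}\label{s:app}

The following lemma is used only for the upper bounds. It is a form of Rudelson's inequality \cite{Ru}; see \cite{Ol,Tr} for elementary treatments, the latter by trace moments. We prove the version we need directly.

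\begin{lemma}\label{l:trace}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable real Hilbert space, with $\|\xi_i\|^2\leq\Lambda$ and $\E\langle\xi_i,u\rangle^2\leq\|u\|^2$ for all $u$. Then $S_n=\sum_{i\leq n}\langle\xi_i,\cdot\rangle\xi_i$ satisfies $\E\tr S_n^p\leq\Lambda(n+p\Lambda)^p$ for every integer $p\geq1$.
\end{lemma}

\begin{proof}
We use induction on $p$, for all $n$ at once. Write $\xi=\xi_n$ and $W=S_{n-1}$. By symmetry, $\E\tr S_n^p=n\E\langle\xi,S_n^{p-1}\xi\rangle$. Expand $S_n^{p-1}=(W+\langle\xi,\cdot\rangle\xi)^{p-1}$. A word containing $l$ letters $W$ contributes a product of $p-l$ factors $\langle\xi,W^{l_i}\xi\rangle$, with $l_i\geq0$ and $\sum l_i=l$. By H\"older's inequality for the spectral measure of $W$ at $\xi$, this product is at most $\Lambda^{p-1-l}\langle\xi,W^l\xi\rangle$.

For $1\leq l\leq p-1$, diagonalize $W$, which is independent of $\xi$. With the induction hypothesis, this gives
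$$\E\langle\xi,W^l\xi\rangle\leq\E\tr W^l\leq\Lambda(n+(p-1)\Lambda)^l.$$
The inequality between the outer terms also holds for $l=0$, which starts the induction. Summing over the words,
$$\E\tr S_n^p\leq n\Lambda\sum_{l=0}^{p-1}\binom{p-1}{l}\Lambda^{p-1-l}(n+(p-1)\Lambda)^l=n\Lambda(n+p\Lambda)^{p-1},$$
which is at most $\Lambda(n+p\Lambda)^p$.
\end{proof}

\end{document}
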